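# A short proof of Lebesgue-type inequalities for the Orthogonal Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the additive-type Lebesgue inequality of Temlyakov and Zheltov for the Orthogonal Greedy Algorithm (OGA), with their constant 7. The proof applies one elementary estimate for projections three times. It gives a stronger inequality: for a dictionary of coherence $M$ and $m\le \frac1{5M}$, the error after exactly $m$ steps is at most $1+O(Mm)$ times the best $m$-term error. Both OGA corollaries of Temlyakov and Zheltov, and their later improvement by Livshitz, follow without any iteration. An example shows that the order $Mm$ of the excess is sharp.

## 1. Introduction

This paper concerns the accuracy of the Orthogonal Greedy Algorithm (OGA), also called Orthogonal Matching Pursuit. For a dictionary of coherence $M$, it recovers every $m$-sparse signal in $m$ steps when $m<\frac12(M^{-1}+1)$, see [12]. For an arbitrary signal one compares its error with the best $m$-term error. Such comparisons were obtained in [3, 4, 7, 11, 12], among other papers.

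Our purpose is to simplify the proof of the main theorem of Temlyakov and Zheltov [11, Theorem 5] and of its two corollaries. Section 2 recalls these results and states an inequality that contains them. Section 3 gives an example limiting further improvement. The proofs are in Section 4, and they use neither the example nor any cited result.

Let $H$ be a Hilbert space. A *dictionary* $\mathcal D$ is a set of unit vectors, called atoms, whose span is dense in $H$. Its *coherence* is
$$M:=\sup\{|\langle g,g'\rangle| : g,g'\in\mathcal D,\ g\ne g'\}.$$
For a finite set $A\subset\mathcal D$, we write $P_A$ for the orthogonal projection onto $\operatorname{span}A$. Logarithms are to base 2.

Given a signal $f\in H$, OGA starts from $f_0:=f$ and $\Phi_0:=\varnothing$, and does the following for $i=0,1,\dots$

- Choose $\varphi_{i+1}\in\mathcal D$ with $|\langle f_i,\varphi_{i+1}\rangle|=d_i:=\sup_{g\in\mathcal D}|\langle f_i,g\rangle|$.
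- Put $\Phi_{i+1}:=\Phi_i\cup\{\varphi_{i+1}\}$ and $f_{i+1}:=f-P_{\Phi_{i+1}}f$.

As in [11], the suprema are assumed to be attained. Ties may be broken arbitrarily. The residual $f_i$ is orthogonal to $\Phi_i$, and the norms $\|f_i\|$ do not increase.

## 2. Lebesgue-type inequalities

Throughout this section, $\mathcal D$ is any dictionary of coherence $M$ and $f\in H$ is arbitrary. The best $m$-term error is
$$\sigma_m(f):=\inf\{\|f-P_Tf\| : T\subset\mathcal D,\ |T|\le m\}.$$

Gilbert, Muthukrishnan and Strauss [4] bounded $\|f_m\|$ by a multiple of $\sqrt m\,\sigma_m(f)$. Tropp [12] brought their estimate to the following form.

**Theorem 1** ([12]). *If $Mm\le\frac13$, then $\|f_m\|\le\sqrt{1+6m}\,\sigma_m(f)$.*

Donoho, Elad and Temlyakov removed the growing factor, at the cost of more steps and a shorter range of $m$.

**Theorem 2** ([3]). *If $m\ge2$ and $M^{2/3}m\le\frac1{20}$, then $\|f_{\lfloor m\log m\rfloor}\|\le24\,\sigma_m(f)$.*

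Temlyakov and Zheltov refined that method and brought the range close to $m\asymp M^{-1}$. The next two statements are the ones we will reprove.

**Theorem 3** (Additive-type Lebesgue inequality, [11, Theorem 5]). *If $0\le k<s$ and $M(k+s)<\frac12$, then*
$$\|f_{k+s}\|^2\le 7Ms\,\|f_k\|^2+\sigma_s(f_k)^2 .$$

**Corollary 4** ([11, Corollaries 6, 7]). *For $m\ge1$ and $\delta>0$,*
$$\|f_{m\lfloor 2^{\sqrt{\log m}}\rfloor}\|\le3\sigma_m(f),\quad\text{if }\ m2^{\sqrt{2\log m}}\le\frac1{26M},$$
$$\|f_{m2^{\lceil1/\delta\rceil}}\|\le3\sigma_m(f),\quad\text{if }\ m\le\Big(\frac1{14M}\Big)^{\frac1{1+\delta}}2^{-\lceil1/\delta\rceil}.$$

Their proof of Theorem 3 compares the greedy steps with the $s$ atoms most correlated with $f_k$. It takes this construction and two $\ell^2$ lemmas from [3], and then estimates the perturbation caused by the successive projections. Corollary 4 needs in addition an iteration over blocks of doubling length, started from Theorem 1.

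Livshitz reached the range $m\asymp M^{-1}$ by a different argument, which runs through eleven lemmas.

**Theorem 5** ([7]). *If $Mm\le\frac1{20}$, then $\|f_{2m}\|\le3\sigma_m(f)$.*

For refinements of the constants see [10]. Under the more general restricted isometry hypothesis, bounds of the form $\|f_{Cm}\|\le C'\sigma_m(f)$ follow from Zhang's method [13], see also [2, 8]. That method uses a dyadic splitting of the support and an induction. A bound with an absolute constant after exactly $m$ steps is known in the weaker norm $\sup_{g\in\mathcal D}|\langle\,\cdot\,,g\rangle|$, see [9]. We know of no earlier bound of this kind in the norm of $H$ for $m\asymp M^{-1}$.

Our approach is to fix a competing set $T$ of $s$ atoms and follow the distance from $f$ to $\operatorname{span}(\Phi_i\cup T)$. If OGA misses $t$ atoms of $T$ in $s$ steps, then it has chosen at least $t$ atoms outside $T$. Each such choice lowers the squared distance by nearly as much as a missed atom can cost. This gives the following result.

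**Theorem 6.** *Let $k\ge0$, $s\ge1$ and $M(k+3s)<1$, so that*
$$\varepsilon:=\frac{Ms}{1-M(k+2s)}\in[0,1).$$
*Then*
$$\|f_{k+s}\|^2\le K\,\sigma_s(f_k)^2,\qquad K:=\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}.$$

**Corollary 7.** *If $s\ge1$ and $0\le k\le s$, then*
$$\|f_{k+s}\|^2\le 7Ms\,\|f_{k+s}\|^2+\sigma_s(f_k)^2 .$$

Since $\|f_{k+s}\|\le\|f_k\|$, Corollary 7 contains Theorem 3. The error term now involves the final residual and can be absorbed on the left, which is why no iteration is needed.

**Corollary 8.** *If $Mm\le\frac15$, then $\|f_m\|\le\frac4{\sqrt3}\,\sigma_m(f)$. If $Mm\le\frac1{20}$, then $\|f_m\|\le1.15\,\sigma_m(f)$.*

This contains Corollary 4 and Theorem 5.

The closest earlier argument is that of Livshitz, and we take two ideas from it. One is that the numbers $d_i$ are almost decreasing [7, Lemma 5]. The other is to charge the choices outside $T$ to the error of approximation by $T$ [7, Lemmas 8, 10]. Livshitz follows $f_i-P_Tf_i$, whose norm need not decrease, and so he has to estimate cross terms at every step. Projecting onto $\operatorname{span}(\Phi_i\cup T)$ removes those terms.

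The count of missed atoms against extra ones is familiar from thresholding in bases [6], and here it reduces $2m$ steps to $m$. Lemma 10 below is a form of the usual diagonal dominance estimate; compare [12] and [5, Theorem 4].

## 3. A dictionary on which the loss is of order $Mm$

For $k=0$ and $Mm\le\frac15$, Theorem 6 gives $\|f_m\|\le(1+O(Mm))\sigma_m(f)$. To see that this order is correct, we use an equiangular system of the kind that appears in counterexamples to exact recovery [1, 5].

**Proposition 9.** *Let $m\ge2$ and $0<M<\frac1{2m-1}$. There are a dictionary of coherence $M$, a signal $f$ and a realization of OGA for which $f_m\neq0$ and*
$$\|f_m\|\ge\Big(1+\frac{2(m-1)M}{1-(2m-1)M}\Big)\sigma_m(f).$$

*Proof.* The matrix of order $m+1$ with $1$ on the diagonal and $-M$ elsewhere has the positive eigenvalues $1+M$ and $1-Mm$. It is therefore the Gram matrix of a basis $\mathcal D=\{g_0,\dots,g_m\}$ of $\mathbb R^{m+1}$. By symmetry, every atom has the same distance $\rho>0$ from the span of the others. Put
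$$f:=g_1+\dots+g_m-bg_0,\qquad b:=\frac{1-(2m-1)M}{1-M}.$$
Then $\sigma_m(f)\le b\rho$. For $j\ge1$ we have
$$\langle f,g_j\rangle=1-(m-1)M+bM=mM+b=-\langle f,g_0\rangle,$$
so OGA may choose $g_0$ first. After $m$ steps it has then missed some $g_j$ with $j\ge1$. Hence $\|f_m\|\ge\rho\ge\sigma_m(f)/b$, which is the claim. $\square$

## 4. Proofs

Let $k,s,\varepsilon$ be as in Theorem 6, and put $n:=k+s$. One lemma is needed.

**Lemma 10.** *Let $i\le n$, and let $A$ consist of $\Phi_i$ and $t\le s$ further atoms. Then*

(a) $|\langle P_Af_i,g\rangle|\le\varepsilon d_i$ *for every* $g\in\mathcal D\setminus A$;

(b) $\|P_Af_i\|^2\le(1+\varepsilon)\,t\,d_i^2$.

*Proof.* Write $P_Af_i=\sum_{a\in A}x_aa$ and $X:=\sum_{a\in A}|x_a|$. For $a\in A$ we have $\langle P_Af_i,a\rangle=\langle f_i,a\rangle$, and so
$$|x_a|\le|\langle f_i,a\rangle|+MX.$$
At most $t$ of the products $\langle f_i,a\rangle$ are nonzero, and $|A|\le k+2s$. Summing over $A$ gives $X\le sd_i+M(k+2s)X$, whence $MX\le\varepsilon d_i$.

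The left side of (a) is at most $MX$, so (a) follows. Also $|x_a|\le(1+\varepsilon)d_i$ for every $a\in A$, so (b) follows from $\|P_Af_i\|^2=\sum_{a\in A}x_a\langle a,f_i\rangle$. $\square$

*Proof of Theorem 6.* We may assume $f_n\ne0$. Then $d_i>0$ for $i<n$, since $\operatorname{span}\mathcal D$ is dense, and so $\varphi_1,\dots,\varphi_n$ are distinct. Fix $T\subset\mathcal D$ with $|T|\le s$. For $k\le i\le n$ put
$$h_i:=f-P_{\Phi_i\cup T}f=f_i-P_{\Phi_i\cup T}f_i .$$
The norms $\|h_i\|$ do not increase, and $\|h_k\|\le\|f_k-P_Tf_k\|$.

Let $t:=|T\setminus\Phi_n|$ be the number of missed atoms. By Pythagoras' theorem and (b) with $A=\Phi_n\cup T$,
$$\|f_n\|^2\le\|h_n\|^2+(1+\varepsilon)\,t\,d_n^2. \tag{1}$$

At most $s-t$ of the $s$ atoms $\varphi_{k+1},\dots,\varphi_n$ belong to $T$. So there are at least $t$ indices $i$ with $k\le i<n$ and $\varphi_{i+1}\notin\Phi_i\cup T$. For such an $i$, (a) with $A=\Phi_i\cup T$ gives $|\langle h_i,\varphi_{i+1}\rangle|\ge(1-\varepsilon)d_i$. Since $\|h_{i+1}\|$ is the distance from $f$ to $\operatorname{span}(\Phi_{i+1}\cup T)$,
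$$\|h_{i+1}\|^2\le\|h_i-\langle h_i,\varphi_{i+1}\rangle\varphi_{i+1}\|^2\le\|h_i\|^2-(1-\varepsilon)^2d_i^2. \tag{2}$$
Moreover, $f_n=f_i-P_{\Phi_n}f_i$ is orthogonal to $\Phi_n$, so (a) with $A=\Phi_n$ gives
$$d_n\le(1+\varepsilon)d_i. \tag{3}$$

Summing (2) over these indices and using (3), we get
$$\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2t\,d_n^2\le\|h_k\|^2-\|h_n\|^2.$$
Substitute this into (1). As $K\ge1$,
$$\|f_n\|^2\le\|h_n\|^2+K\big(\|h_k\|^2-\|h_n\|^2\big)\le K\|f_k-P_Tf_k\|^2 .$$
It remains to take the infimum over $T$. $\square$

*Proof of Corollary 7 and Theorem 3.* If $7Ms\ge1$, Corollary 7 is trivial. Otherwise $k\le s$ gives $M(k+3s)<\frac47$ and $M(k+s)<\frac27$. Thus Theorem 6 applies, and
$$\eta:=\frac{\varepsilon}{1+\varepsilon}=\frac{Ms}{1-M(k+s)}\le\frac75Ms<\frac15 .$$
Therefore
$$K^{-1}=(1-\eta)(1-2\eta)^2\ge1-5\eta\ge1-7Ms,$$
and $(1-7Ms)\|f_{k+s}\|^2\le\sigma_s(f_k)^2$. This is Corollary 7. Theorem 3 follows because $\|f_{k+s}\|\le\|f_k\|$. $\square$

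*Proof of Corollaries 8 and 4 and of Theorem 5.* Take $k=0$ and $s=m$ in Theorem 6. If $Mm\le\frac15$, then $\varepsilon\le\frac13$ and $K\le\frac{16}3$. If $Mm\le\frac1{20}$, then $\varepsilon\le\frac1{18}$ and $K\le\frac{6859}{5202}<1.15^2$. This proves Corollary 8.

Each hypothesis in Corollary 4 and Theorem 5 implies $Mm\le\frac1{14}$; for the one involving $\delta$, use $m\le m^{1+\delta}$. In each case the number of steps is at least $m$, so the norm of the residual is at most $\|f_m\|\le\frac4{\sqrt3}\sigma_m(f)\le3\sigma_m(f)$. $\square$

## 5. References

[1] T. T. Cai, L. Wang, and G. Xu. Stable recovery of sparse signals and an oracle inequality. *IEEE Trans. Inform. Theory*, 56(7):3516–3522, 2010.

[2] A. Cohen, W. Dahmen, and R. DeVore. Orthogonal Matching Pursuit under the Restricted Isometry Property. arXiv:1506.04779, 2015.

[3] D. L. Donoho, M. Elad, and V. N. Temlyakov. On Lebesgue-type inequalities for greedy approximation. *J. Approx. Theory*, 147:185–195, 2007.

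[4] A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss. Approximation of functions over redundant dictionaries using coherence. In *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, pages 243–252, 2003.

[5] C. Herzet, C. Soussen, J. Idier, and R. Gribonval. Coherence-based partial exact recovery condition for OMP/OLS. arXiv:1211.7283, 2012.

[6] S. V. Konyagin and V. N. Temlyakov. A remark on greedy approximation in Banach spaces. *East J. Approx.*, 5:365–379, 1999.

[7] E. D. Livshitz. On the optimality of the Orthogonal Greedy Algorithm for $\mu$-coherent dictionaries. *J. Approx. Theory*, 164(5):668–681, 2012. Constants and numbering are quoted from arXiv:1003.5349.

[8] E. D. Livshitz and V. N. Temlyakov. Sparse approximation and recovery by greedy algorithms. *IEEE Trans. Inform. Theory*, 60(7):3989–4000, 2014.

[9] D. Savu and V. N. Temlyakov. Lebesgue-type inequalities for greedy approximation in Banach spaces. *IEEE Trans. Inform. Theory*, 59(2):1098–1106, 2013.

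[10] C. Shao, J. Chang, P. Ye, W. Zhang, and S. Xing. Almost optimality of the orthogonal super greedy algorithm for $\mu$-coherent dictionaries. *Axioms*, 11(5):186, 2022.

[11] V. N. Temlyakov and P. Zheltov. On performance of greedy algorithms. *J. Approx. Theory*, 163:1134–1145, 2011. Constants and numbering are quoted from IMI Preprint 2010:02, University of South Carolina.

[12] J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50(10):2231–2242, 2004.

[13] T. Zhang. Sparse recovery with Orthogonal Matching Pursuit under RIP. *IEEE Trans. Inform. Theory*, 57(9):6215–6221, 2011.
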